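# CONTRA has power 1: a proof by three Markov inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The contrarian randomization test (CONTRA) of Sudarshan et al. (2021) scores a covariate with an equal mixture of two fitted models, one of which is trained with that covariate resampled. Their main theorem says that this deliberately weakened score still has asymptotic power 1. The original proof passes to population limits of two losses and bounds their difference by a sum of two Kullback–Leibler (KL) divergences. We give a shorter proof that evaluates neither limit. It places two intermediate likelihoods between the resampled and the observed likelihood, and compares each neighboring pair by Markov's inequality. The only other named inequality it needs is Pinsker's. The same argument gives a finite-sample bound, weakens the assumption on the second model, and allows an arbitrary covariate sampler.

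## 1 INTRODUCTION

Controlled variable selection asks which covariates carry information about a response beyond what the other covariates carry. For each coordinate $j$, one tests

$$\mathcal H_0:\ \mathbf x_j\perp \mathbf y\mid \mathbf x_{-j}\quad\text{against}\quad \mathcal H_1:\ \mathbf x_j\not\perp \mathbf y\mid \mathbf x_{-j},\tag{1}$$

and calls $\mathbf x_j$ *important* when $\mathcal H_1$ holds. A holdout randomization test (HRT) does this by checking whether a fitted model predicts held-out responses worse once the $j$th covariate has been resampled.

A poor sampler can hurt the predictions even under $\mathcal H_0$, which inflates the false discovery rate (FDR). To counter this, Sudarshan et al. (2021) average the fitted model with a second model trained on resampled data. For an important covariate, the mixture does not converge to the true law of $\mathbf y$ given $\mathbf x$. Their main theorem, Proposition 2 of their paper, states that the test nevertheless detects the covariate with probability tending to 1.

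A proof has three things to control: (1) the score on resampled data, (2) the signal that survives mixing, and (3) the estimation error inside an unbounded logarithmic loss. We show that one application of Markov's inequality handles each.

**Related Work.** Candès et al. (2018) introduce the conditional randomization test and prove its validity. Tansey et al. (2018) obtain the HRT by using held-out loss as the statistic. Katsevich and Ramdas (2020) show that the true likelihood is the most powerful statistic against a point alternative. The closest work to ours is Appendix A.2 of Sudarshan et al. (2021), which contains the only earlier proof for the mixture statistic that we know of. We review it in section 2.

Wasserman et al. (2020) base universal inference on the fact that a held-out likelihood, divided by the true likelihood, has mean at most 1. Our first step is their calculation, applied to the resampled data. In analyzing their confidence sets they also insert a population likelihood to separate signal from estimation error, as we do. Our second step is the classical exponential bound of Chernoff (1952).

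Grünwald et al. (2022) show that $q(\mathbf y\mid\mathbf x)/q(\mathbf y\mid\mathbf x_{-j})$ is the growth-optimal e-statistic for (1) when the law of $\mathbf x_j$ given $\mathbf x_{-j}$ is known. They bound the expected growth lost by using another density in terms of its KL divergence from $q(\mathbf y\mid\mathbf x)$. Reyero-Lobo et al. (2026) study such losses for machine learning models. We use the same denominator. Those results concern the expected growth of sequential tests, and for CONTRA's mixture the KL penalty does not vanish.

**Our contribution.** (1) We reduce the power theorem to one chain of three inequalities, and prove each in a few lines. (2) The chain gives an explicit finite-sample bound, so the training and test sizes may grow at any relative rate. (3) It requires no accuracy of the sampler, and only $L^1$ consistency of the second model on real covariates. Two examples show that natural further weakenings of the hypotheses fail.

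## 2 BACKGROUND

Let $(\mathbf x,\mathbf y)\sim q$, with $\mathbf x\in\mathbb R^d$, and fix a coordinate $j$. All conditional densities of $\mathbf y$ are finite, jointly measurable, and taken with respect to one $\sigma$-finite measure $d\mathbf y$. This covers both discrete and continuous responses.

**CONTRA procedure.** From $n_{\text{train}}$ samples, the procedure fits a model $\hat q_{\text{model}}(\mathbf y\mid\mathbf x)$ and a sampler $\hat q_{\text{cc}}(\mathbf x_j\mid\mathbf x_{-j})$. It redraws the $j$th training column from the sampler and fits a second model $\hat q_{\text{null}}(\mathbf y\mid\mathbf x)$ to the result. We abbreviate

$$\begin{aligned}
a&=q(\mathbf y\mid\mathbf x), & b&=q(\mathbf y\mid\mathbf x_{-j}), & g&=\tfrac12(a+b),\\
\hat a&=\hat q_{\text{model}}(\mathbf y\mid\mathbf x), & \hat b&=\hat q_{\text{null}}(\mathbf y\mid\mathbf x), & \hat g&=\tfrac12(\hat a+\hat b),
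\end{aligned}$$

and regard all six as functions of $(\mathbf x,\mathbf y)$. We write $\mathbb P_D$ and $\mathbb E_D$ for probability and expectation given the whole training stage.

The test set consists of $n$ iid draws $(\mathbf x^{(i)},\mathbf y^{(i)})$ from $q$, independent of training. Its loss is

$$\ell_0=-\sum_{i=1}^n\log\hat g(\mathbf y^{(i)}\mid\mathbf x^{(i)})\in(-\infty,\infty].$$

A *null dataset* replaces each $\mathbf x^{(i)}$ by $\widetilde{\mathbf x}^{(i)}=(\widetilde{\mathbf x}^{(i)}_j,\mathbf x^{(i)}_{-j})$, where $\widetilde{\mathbf x}^{(i)}_j\sim\hat q_{\text{cc}}(\cdot\mid\mathbf x^{(i)}_{-j})$ is drawn with fresh randomness. If $\ell_1,\dots,\ell_M$ are the losses of $M$ such datasets, the p-value is

$$p_j=\frac{1}{M+1}\Big(1+\sum_{m=1}^M\mathbb 1\{\ell_m\le\ell_0\}\Big).\tag{2}$$

We call the sampler *exact* if $\hat q_{\text{cc}}(\mathbf x_j\mid\mathbf x_{-j})=q(\mathbf x_j\mid\mathbf x_{-j})$.

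**The original theorem.** Sudarshan et al. (2021) assume that $\hat a$ and $\hat b$ converge to $a$ and $b$. Their Appendix A.2 takes over the exact sampler of their Appendix A.1, and defines this convergence to mean

$$K:=\mathbb E_{q(\mathbf x)}\mathrm{KL}(a\,\|\,\hat a)\to0,\qquad
K_{\text{null}}:=\mathbb E_{q(\mathbf x_{-j})\hat q_{\text{cc}}(\mathbf x_j\mid\mathbf x_{-j})}\mathrm{KL}(b\,\|\,\hat b)\to0\tag{3}$$

as $n_{\text{train}}\to\infty$. Their conclusion is that $p_j\to0$ in probability for an important covariate, as both sample sizes grow. Since $p_j\ge1/(M+1)$, this conclusion implicitly takes $M\to\infty$.

**The original proof.** Their argument has four stages:

1. Pass from KL to Hellinger distance, and from there to convergence of log densities.
2. Replace the two average test losses by population expectations.
3. Rewrite both expectations by Bayes' rule, in terms of the law of $\mathbf x_j$ given $(\mathbf x_{-j},\mathbf y)$.
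4. Use the inequality of arithmetic and geometric means to bound their difference below by two KL terms.

Stage 2 needs a law of large numbers for unbounded summands that change with the training set. That step is not argued there, and section 4 shows that pointwise convergence of the models cannot supply it. The proof below avoids this passage to the limit.

## 3 A CHAIN OF LIKELIHOODS

Fix one null dataset, and consider four likelihoods for the same responses:

$$\begin{aligned}
L_1&=\prod_{i=1}^n\hat g(\mathbf y^{(i)}\mid\widetilde{\mathbf x}^{(i)}), &
L_2&=\prod_{i=1}^n b(\mathbf y^{(i)}\mid\mathbf x^{(i)}),\\
L_3&=\prod_{i=1}^n g(\mathbf y^{(i)}\mid\mathbf x^{(i)}), &
L_4&=\prod_{i=1}^n\hat g(\mathbf y^{(i)}\mid\mathbf x^{(i)}).
\end{aligned}\tag{4}$$

This dataset contributes to the sum in (2) exactly when $L_1\ge L_4$.

The useful fact is that $L_2$ belongs to both datasets. It ignores the $j$th covariate, so resampling leaves it unchanged. On the null dataset it is the *true* conditional likelihood, whatever the sampler, so no fitted model is likely to beat it by much. On the real dataset, the mixture beats it by an exponential factor.

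### 3.1 The chain gives power 1

**Finite sample FDR.** We first record validity, which is Proposition 1 of Sudarshan et al. (2021) and a special case of the result of Candès et al. (2018).

**Proposition 1.** *If the sampler is exact and $\mathcal H_0$ holds, then $\mathbb P(p_j\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

Appendix A.1 gives the standard rank argument for completeness. The power proof does not use it.

**Asymptotic power of 1.** Write $\|f\|=\mathbb E_{q(\mathbf x)}\int|f|\,d\mathbf y$, and set

$$V=\|\hat b-b\|,\qquad c=\frac16\left\|\frac{(a-b)^2}{a+b}\right\|,$$

with $0/0=0$. The constant $c$ is a multiple of the triangular discrimination between $a$ and $b$ (Topsøe, 2000). It vanishes exactly when $a=b$ almost everywhere, which is $\mathcal H_0$. So $c>0$ for every important covariate.

We use Pinsker's inequality (Tsybakov, 2008, Lemma 2.5): probability densities $f,h$ on a common measure space satisfy $\int|f-h|\le\sqrt{2\,\mathrm{KL}(f\,\|\,h)}$. Applied with the base measure $q(d\mathbf x)\,d\mathbf y$, it gives

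$$\|\hat a-a\|\le\sqrt{2K},\qquad\text{and, for an exact sampler,}\quad V\le\sqrt{2K_{\text{null}}}.\tag{5}$$

**Proposition 2.** *Let $\mathbf x_j$ be important. For any sampler, any fitted models, and all $n,M\ge1$,*

$$\mathbb E_D[p_j]\le\frac1{M+1}+2e^{-cn}+\frac{K+\sqrt{2K}+V}{c}.\tag{6}$$

*Suppose that $K\to0$ and $V\to0$ in probability as $n_{\text{train}}\to\infty$. Let $n_{\text{train}},n\to\infty$ at any relative rate, with $M$ fixed or varying. Then*

$$p_j-\frac1{M+1}\to0\quad\text{in probability},$$

*so $p_j\to0$ in probability if $M\to\infty$. Moreover, $\mathbb P(p_j\le\alpha)\to1$ for each fixed $\alpha\in(0,1)$, provided that eventually $1/(M+1)\le\alpha$.*

By (5), the original hypotheses imply ours, so prop. 2 contains the original theorem in full. The proof, in appendix A.2, shows that with high probability

$$L_1\;<\;e^{cn}L_2\;<\;e^{-cn}L_3\;<\;L_4.\tag{7}$$

The first link holds because $\hat g$ integrates to 1. The second holds because the harmonic mean of two different densities integrates to less than 1. The third holds because the models are accurate on real data.

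### 3.2 The chain needs no accuracy on null data

Resampled covariates occur only in the first link, and that link holds for every conditional density $\hat g$. So prop. 2 assumes nothing about how either model behaves on null data, even outside the support of $q$. This matters because CONTRA was designed for misspecified samplers. The statement concerns power only: prop. 1 still assumes an exact sampler.

## 4 EXAMPLES

In both examples $d=1$, $\mathbf y\in\{0,1\}$, $b\equiv1/2$, and the covariate is important. Neither contradicts the original theorem as formalized in section 2.

**Can pointwise convergence replace KL convergence?** Not when the two sample sizes grow together. Let $\mathbf x$ be uniform on $(0,1)$ and $\mathbf y\mid\mathbf x\sim\text{Bernoulli}(\mathbf x)$. Use the exact sampler, and set $n_{\text{train}}=n$ and $\epsilon=n_{\text{train}}^{-1/2}$. For $\mathbf x\ge\epsilon$, let $\hat a=a$ and $\hat b=b$. For $\mathbf x<\epsilon$, let both models put all their mass on $\mathbf y=1$.

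Both models converge pointwise and in $L^1$. However, each test point has $\mathbf x<\epsilon$ and $\mathbf y=0$ with probability $\epsilon-\epsilon^2/2\ge\epsilon/2$, and one such point makes $\ell_0=\infty$. Hence

$$\mathbb P(p_j=1)\ge1-e^{-\sqrt n/2}\to1.$$

Convergence of the densities in probability does suffice if $n_{\text{train}}\to\infty$ first. Appendix A.3 reads this off the same chain.

**Does (3) suffice for an arbitrary sampler?** No. Let $\mathbf x$ be uniform on $\{0,1\}$, and given $\mathbf x$ let $\mathbf y=\mathbf x$ with probability $3/4$. Let the sampler always return the value 2. On $\{0,1\}$ take $\hat a=a$ and $\hat b=1-a$, and at 2 take $\hat a=\hat b=1/2$.

Then $K=K_{\text{null}}=0$, but $\hat g\equiv1/2$, so $p_j=1$ always. Here $V=1/2$. This is why prop. 2 measures the error of $\hat b$ on real covariates.

## 5 DISCUSSION

The power of CONTRA follows from comparing the real and null datasets with the one likelihood they share, that of $q(\mathbf y\mid\mathbf x_{-j})$. The comparison needs no law of large numbers, no convergence of log densities, no Bayes inversion, and no finiteness of the population losses. We have not optimized the bound (6), and it does not say whether CONTRA or the HRT has more power at a given sample size.

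## References

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society: Series B*, 80(3):551–577.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507.

Grünwald, P., Henzi, A., and Lardy, T. (2022). Anytime-valid tests of conditional independence under model-X. *arXiv:2209.12637*.

Katsevich, E. and Ramdas, A. (2020). On the power of conditional independence testing under model-X. *arXiv:2005.05506*.

Reyero-Lobo, A., Meziu, M., Arias, S. U., and Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. *arXiv:2610.11388*.

Sudarshan, M., Puli, A., Subramanian, L., Sankararaman, S., and Ranganath, R. (2021). CONTRA: Contrarian statistics for controlled variable selection. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, PMLR 130:1900–1908.

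Tansey, W., Veitch, V., Zhang, H., Rabadan, R., and Blei, D. M. (2018). The holdout randomization test: Principled and easy black box feature selection. *arXiv:1811.00645*.

Topsøe, F. (2000). Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory*, 46(4):1602–1609.

Tsybakov, A. B. (2008). *Introduction to Nonparametric Estimation*. Springer.

Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences*, 117(29):16880–16890.

## A PROOFS

### A.1 Proof of prop. 1

*Proof.* Condition on the training stage and on all pairs $(\mathbf x^{(i)}_{-j},\mathbf y^{(i)})$. The observed $j$th column and its $M$ replacements are then iid, so $\ell_0,\dots,\ell_M$ are exchangeable. Let $R_k=\#\{0\le m\le M:\ell_m\le\ell_k\}$, so that $p_j=R_0/(M+1)$.

For $t\ge0$, at most $t$ indices $k$ have $R_k\le t$, because the one among them with the largest loss counts them all. By symmetry, $\mathbb P(R_0\le t)\le t/(M+1)$. Take $t=\alpha(M+1)$. □

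### A.2 Proof of prop. 2

*Proof.* Condition on the training stage and fix one null dataset. The triples $(\mathbf x^{(i)},\widetilde{\mathbf x}^{(i)},\mathbf y^{(i)})$ are iid; let $(\mathbf x,\widetilde{\mathbf x},\mathbf y)$ denote one of them. Both $a$ and $b$ are true conditional densities of $\mathbf y$, so they are almost surely positive at $(\mathbf x,\mathbf y)$. In particular $L_2,L_3>0$. We bound the probability that each link of (7) fails.

**First link.** The draw $\widetilde{\mathbf x}_j$ is independent of $\mathbf y$ given $\mathbf x_{-j}$, so the density of $\mathbf y$ given $\widetilde{\mathbf x}$ is $b(\cdot\mid\widetilde{\mathbf x})=b(\cdot\mid\mathbf x)$. Therefore

$$\mathbb E_D\left[\frac{\hat g(\mathbf y\mid\widetilde{\mathbf x})}{b(\mathbf y\mid\mathbf x)}\right]=\mathbb E_D\int_{\{b>0\}}\hat g(\mathbf y\mid\widetilde{\mathbf x})\,d\mathbf y\le1.$$

By independence and Markov's inequality,

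$$\mathbb P_D(L_1/L_2\ge e^{cn})\le e^{-cn}.$$

**Second link.** The density of $\mathbf y$ given $\mathbf x$ is $a$, so

$$\mathbb E_D\left[\frac bg\right]=\mathbb E_{q(\mathbf x)}\int\frac{2ab}{a+b}\,d\mathbf y=\mathbb E_{q(\mathbf x)}\int\left(\frac{a+b}2-\frac{(a-b)^2}{2(a+b)}\right)d\mathbf y=1-3c.$$

By independence and Markov's inequality,

$$\mathbb P_D(L_2/L_3\ge e^{-2cn})\le e^{2cn}(1-3c)^n\le e^{-cn}.$$

**Third link.** We may assume $K<\infty$, since otherwise the bound is trivial. Then $\hat a>0$ almost surely at $(\mathbf x,\mathbf y)$, and at that point

$$\frac g{\hat g}=\frac{a+\hat b}{\hat a+\hat b}\cdot\frac{a+b}{a+\hat b}\le\max\Big(1,\frac a{\hat a}\Big)\Big(1+\frac{|\hat b-b|}{a}\Big)=:e^{Z},\qquad Z\ge0.$$

Using $\max(1,a/\hat a)\le(a/\hat a)(1+|\hat a-a|/a)$, then $\log(1+t)\le t$, and then (5), we get

$$\mathbb E_D[Z]\le\mathbb E_D\left[\log\frac a{\hat a}+\frac{|\hat a-a|}{a}+\frac{|\hat b-b|}{a}\right]\le K+\sqrt{2K}+V.$$

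Let $Z_i$ be the value of $Z$ at the $i$th test point. By Markov's inequality,

$$\mathbb P_D(L_3/L_4\ge e^{cn})\le\mathbb P_D\Big(\sum_{i=1}^nZ_i\ge cn\Big)\le\frac{K+\sqrt{2K}+V}{c}.$$

**Conclusion.** Outside these three events, (7) holds. Hence

$$\pi:=\mathbb P_D(L_1\ge L_4)\le2e^{-cn}+\frac{K+\sqrt{2K}+V}{c}.$$

Let $B=p_j-1/(M+1)\ge0$. Each indicator in (2) has conditional mean $\pi$, so $\mathbb E_D[B]\le\pi$. This proves (6).

In the stated limit, $\pi\to0$ in probability. Since $\pi\le1$, we have $\mathbb E[B]\le\mathbb E[\pi]\to0$, and so $B\to0$ in probability.

Finally, if $p_j>\alpha\ge1/(M+1)$, then some indicator in (2) equals 1, and therefore $p_j\le2B$. Thus $\mathbb P(p_j>\alpha)\le\mathbb P(B>\alpha/2)\to0$. □

### A.3 Taking the training limit first

Suppose only that $\hat a\to a$ and $\hat b\to b$ in probability at an independent draw $(\mathbf x,\mathbf y)\sim q$. For fixed $n$, the ratio $L_4/L_3$ is a product of $n$ factors that each tend to 1 in probability as $n_{\text{train}}\to\infty$. The third link of (7) therefore fails with probability tending to 0. The first two links assumed nothing about the models, so for an important covariate

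$$\limsup_{n_{\text{train}}\to\infty}\mathbb E[p_j]\le\frac1{M+1}+2e^{-cn}.$$

The right side tends to 0 as $n,M\to\infty$. □
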